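\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\E}{\mathcal E}
\newcommand{\Y}{\overline{\mathcal Y}_N}
\newcommand{\cs}{c_{\sin}}
\newcommand{\epsN}{\epsilon_N^\star}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathbf K}
\newcommand{\D}{\mathsf D}
\newcommand{\Pl}{\mathsf P}
\newcommand{\Ql}{\mathsf Q}
\newcommand{\bb}{\mathsf b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Lower Bound for Chebyshev-Exact Acceleration\\ under Hessian Variation: An Analytic Proof}
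\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many two-step recurrences with positive step sizes and nonnegative momentum end at the Chebyshev minimax polynomial of an interval $[\mu,L]$. They react differently when the Hessian changes between steps. Pasechnyuk-Vilensky and Tak\'a\v{c} showed, with computer assistance, that their sine--Jacobi recurrence asymptotically minimizes the first-order response $A_N$ up to a factor $1.000004$, and conjectured that the factor is one. We prove the conjecture, and hence their theorem, without a computer. Uniformly in $0<\mu<L$, the least gain is $(2\sqrt{\cs}+o(1))N^{3/2}\epsN/(L-\mu)$, where $\cs\approx1.14269218$.

The proof places the sites of a Jacobi matrix on an interval according to the mass of its ground state. The Green energy is then bounded below by a functional of the density of sites, and this functional lies above its tangent at the sine configuration. The tangent is a combination, with decreasing nonnegative weights, of diagonal entries of an operator whose singular values are controlled by the spectrum. Ky Fan's inequality finishes the argument.
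\end{abstract}

\section{Introduction}

\subsection{The question}

Let $f$ be a quadratic whose Hessian $H$ has spectrum in $[\mu,L]$, $0<\mu<L$, and run
\[
 x_{j+1}=x_j-\gamma_j\nabla f(x_j)+\beta_j(x_j-x_{j-1}),\qquad \gamma_j>0,\quad\beta_j\ge0 .
\]
After $N$ steps the initial error has been multiplied by a polynomial $p_N(H)$. In the worst case over $H$, the best choice of $p_N$ is the shifted Chebyshev polynomial, whose maximum on $[\mu,L]$ is $\epsN=1/T_N\bigl((L+\mu)/(L-\mu)\bigr)$. Prescribing $p_N$ does not determine the coefficients. The remaining freedom shows up once the Hessian varies from step to step, and the gain $A_N$ of Definition~\ref{def:gain} measures the effect to first order.

Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{I} introduced this gain. They also found a recurrence, called sine--Jacobi, with $A_N\sim2\sqrt{\cs}\,N^{3/2}\epsN/(L-\mu)$. In \cite{II} they proved that no recurrence can replace $\cs$ by less than a constant $c_{\rm cert}\approx1.1426835$. That proof verifies an inequality by interval arithmetic on about six million rectangles. They conjectured that $\cs$ itself is optimal \cite[Hypothesis~1]{II}. We show that the exact statement has a much shorter proof than the approximate one.

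\subsection{Main results}

Write $\mathfrak E_N(\mu,L)$ for the recurrences that end at the Chebyshev polynomial. Write $\Y$ for the real symmetric tridiagonal $N\times N$ matrices whose off-diagonal entries are nonnegative and whose characteristic polynomial is $2^{1-N}T_N$. The \emph{Green energy} of $J$ is
\[
 \E_N(J)=\sum_{i=1}^Nd_i^2,\qquad d_i=[(I-J)^{-1}]_{ii}.
\]
The constant $\cs$, the sine--Jacobi matrix $J_N^\star$ and its recurrence $\mathcal R_N^\star$ are defined in Section~\ref{sec:sine}.

\begin{theorem}[The least Green energy]\label{thm:energy}
We have
\[
 \lim_{N\to\infty}\ \inf_{J\in\Y}\frac{\E_N(J)}{N^3}
 =\lim_{N\to\infty}\frac{\E_N(J_N^\star)}{N^3}=\cs,
 \qquad 1.1426921796<\cs<1.14269218 .
\]
\end{theorem}

\begin{theorem}[Optimality of the sine--Jacobi method]\label{thm:main}
Given $\varepsilon>0$, there is $N_0$ such that
\[
 A_N(\mathcal R)\ge(2\sqrt{\cs}-\varepsilon)\frac{N^{3/2}\epsN}{L-\mu},
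 \qquad
 A_N(\mathcal R_N^\star)\le(2\sqrt{\cs}+\varepsilon)\frac{N^{3/2}\epsN}{L-\mu}
\]
whenever $N\ge N_0$, $0<\mu<L$ and $\mathcal R\in\mathfrak E_N(\mu,L)$. In particular,
\[
 \lim_{N\to\infty}\ \sup_{0<\mu<L}
 \frac{A_N(\mathcal R_N^\star)}{\inf_{\mathcal R\in\mathfrak E_N(\mu,L)}A_N(\mathcal R)}=1 .
\]
\end{theorem}

These are Theorems~1.1 and~1.2 of \cite{II}, with $c_{\rm cert}$ raised to $\cs$ and the factor $1.000004$ lowered to $1$.

\subsection{Structure of the argument}

The argument has four steps. It relies on classical facts about special functions and compact operators, and assumes no result of \cite{I,II}.

\emph{Step 1: from recurrences to Green energies} (Sections~\ref{sec:gain} and~\ref{sec:sine}). The gain is at least a fixed multiple of $\E_N(J)^{1/2}$. Equality holds for $J_N^\star$, and $N^{-3}\E_N(J_N^\star)\to\cs$.

\emph{Step 2: from matrices to a functional} (Section~\ref{sec:transfer}). We give site $i$ a cell of length $\psi_i^2$ in $(-1,1)$, where $\psi$ is the Perron vector of $J$. The limiting density of cells is described by one function $v$, and the energy is at least an explicit quantity $\Phi(v)$, with $\Phi(1)=\cs$. The spectrum enters as an upper bound on each singular value of an operator $\B_v$ that is \emph{linear} in $v$.

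\emph{Step 3: the tangent inequality} (Section~\ref{sec:tangent}). The resolvent identity shows that $\Phi$ lies above its tangent at $v=1$.

\emph{Step 4: the sign of the tangent} (Sections~\ref{sec:multipliers} and~\ref{sec:fan}). We expand the slope of the tangent in squares of the singular functions of $\B_1$ and show that the weights decrease. By Ky Fan's inequality the linear term is then nonnegative.

The monotonicity in step 4 is the only delicate estimate. It comes down to two quadratic inequalities and a five-line table. The decimal value of $\cs$ plays no part in the proof of optimality; eleven terms of a series give it. The central computations are in the main text, and the other proofs are in the appendices: Appendix~\ref{app:reduction} for the reductions, Appendix~\ref{app:sine} for the sine reference, and Appendices~\ref{app:slope} and~\ref{app:monotone} for step 4.

\subsection{Related work}

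Step 1 and the theta integral for $\cs$ are due to \cite{I,II}; we include short proofs. The leading minors of $J_N^\star$ are Rogers polynomials at a root of unity, a family studied in \cite{SZ}, and the positivity of their Fourier coefficients is already used in \cite{I}. The idea of comparing a competitor with a reference through a coordinate built from the ground state also comes from \cite{II}. There the coordinate is the logarithmic derivative, and here it is the cumulative mass. Our proof does not need the packing, the Fredholm determinants, the Riccati filters or the certificates of that paper.

The sequel \cite{Res} treats the zeros of general Jacobi polynomials $P_N^{(\alpha,\beta)}$. It shows that the persymmetric matrix is a critical point of the energy, and obtains upper and lower bounds that meet at $\alpha=\frac12$. The Chebyshev case is $\alpha=\beta=-\frac12$. For methods with longer memory a smaller gain is attainable \cite{Grad}, so the restriction to two-step recurrences matters.

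Several of our tools are classical. The ground-state transform and the expansion of the inverse operator over edges are standard for birth--death chains and strings \cite{KK,Miclo}. Expansions in squares of eigenfunctions go back to Borg \cite{Borg}, and the inequality for singular values is Fan's \cite{Fan}.

\section{From recurrences to a variational problem on an interval}

Throughout, $N\ge2$, $h=\pi/N$, $\Delta=L-\mu$, $z_0=(L+\mu)/\Delta$ and $z(\lambda)=z_0-2\lambda/\Delta$.

\subsection{Recurrences, Jacobi matrices and the gain}\label{sec:gain}

\begin{definition}[Recurrences and their gain \cite{I,II}]\label{def:gain}
A recurrence $\mathcal R$ consists of numbers $\gamma_j>0$ and $\beta_j\ge0$, $0\le j<N$, with $\beta_0=0$. It acts on real square matrices $H_0,\dots,H_{N-1}$ by
\[
 \mathbf p_{-1}=0,\qquad \mathbf p_0=I,\qquad
 \mathbf p_{j+1}=\bigl((1+\beta_j)I-\gamma_jH_j\bigr)\mathbf p_j-\beta_j\mathbf p_{j-1}.
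\]
If all $H_j$ equal $H$, then $\mathbf p_j=p_j(H)$ for polynomials $p_j$. The class $\mathfrak E_N(\mu,L)$ is defined by $p_N(\lambda)=\epsN T_N(z(\lambda))$. Let $\mathbf p_N'[B]$ be the derivative of $\mathbf p_N$ at $(H,\dots,H)$ in the direction $B=(B_0,\dots,B_{N-1})$. The gain $A_N(\mathcal R)$ is the supremum of $\|\mathbf p_N'[B]\|_{\HS}$ over all dimensions, all symmetric $H$ with $\mu I\preceq H\preceq LI$, and all $B$ with $\sum_j\|B_j\|_{\HS}^2\le1$.
\end{definition}

For $J\in\Y$, let $P_j$ be the characteristic polynomial of the block on the indices $1,\dots,j$, and $\widehat P_j$ that of the block on $j+2,\dots,N$. An empty block has polynomial $1$.

\begin{proposition}[Gain and Green energy]\label{prop:gain}
Each $J\in\Y$ defines a recurrence $\mathcal R_J\in\mathfrak E_N(\mu,L)$ with $p_j(\lambda)=P_j(z(\lambda))/P_j(z_0)$, and every member of $\mathfrak E_N(\mu,L)$ arises in this way. Moreover
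\[
 A_N(\mathcal R_J)\ge\frac{2\epsN}{\Delta}\sqrt{\E_N(J)} .
\]
Equality holds if all $|P_j|$ and $|\widehat P_j|$ attain their maxima over $[-1,1]$ at the point $1$.
\end{proposition}

\subsection{The sine profile}\label{sec:sine}

For $x=\cos\theta\in(-1,1)$ we always write $y=\sin\theta=\sqrt{1-x^2}$. Let $\Pl_j$ be the Legendre polynomials, and put
\[
 \nu_j=j+\tfrac12,\qquad \sigma_j=\frac1{\sqrt{j(j+1)}},\qquad
 u_\pm(x)=\frac2\pi\K\Bigl(\frac{1\mp x}2\Bigr),\qquad
 \K(s)=\int_0^{\pi/2}\frac{\dd\alpha}{\sqrt{1-s\sin^2\alpha}} .
\]
The $u_\pm$ are Legendre functions of degree $-\frac12$, so they solve $(y^2u')'=u/4$. At the endpoint $\pm1$, the function $u_\pm$ is analytic with value $1$, while $u_\mp=\frac2\pi\log(8/y)+o(1)$ \cite[\S19.12]{DLMF}. Hence $y^2(u_+u_-'-u_+'u_-)=2/\pi$, and the Green function
\[
 g(x,x')=\frac\pi2\,u_-(\min\{x,x'\})\,u_+(\max\{x,x'\})
 \quad\text{satisfies}\quad
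 \int_{-1}^1g(x,x')\Pl_j(x')\dd x'=\frac{\Pl_j(x)}{\nu_j^2}.
\]
The \emph{sine profile} and its energy are
\[
 \phi=y\,u_+u_-=\frac2\pi\,y\,g(x,x),\qquad
 \cs=\frac1\pi\int_0^\pi\phi^2\dd\theta=\frac1\pi\int_{-1}^1\phi^2\,\frac{\dd x}y .
\]
The profile is even, continuous and nonnegative on $[-1,1]$, and it vanishes at both ends.

\begin{proposition}[The sine--Jacobi matrices]\label{prop:sine}
Let $J_N^\star$ be the symmetric tridiagonal matrix with zero diagonal and
\[
 (J_N^\star)_{i,i+1}=\frac{\sin ih}{2\sqrt{\sin(i-\frac12)h\,\sin(i+\frac12)h}}\qquad(1\le i<N).
\]
Then $J_N^\star\in\Y$, the recurrence $\mathcal R_N^\star=\mathcal R_{J_N^\star}$ gives equality in Proposition~\ref{prop:gain}, and $N^{-3}\E_N(J_N^\star)\to\cs$.
\end{proposition}

\subsection{Green matrices in the coordinate of the ground state}\label{sec:transfer}

All operators below act on the real space $L^2(-1,1)$, and $\Pi$ is the orthogonal projection onto the constants. Put
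\[
 \zeta_x=\mathbf 1_{(-1,x)}-\frac{1+x}2,\qquad
 \B_vf=\int_{-1}^1v(x)f(x)\,\zeta_x\,\frac{\dd x}y\qquad(v\in L^2).
\]
Since $\|\zeta_x\|^2=y^2/2$, we have $\|\B_v\|_{\HS}^2=\frac12\|v\|_2^2$. Also
\begin{equation}\label{eq:product}
 \B_v\B_w^*=\int_{-1}^1vw\ \zeta_x\otimes\zeta_x\,\frac{\dd x}{y^2}
\end{equation}
is self-adjoint and depends only on the product $vw$.

The functions $e_j=\sqrt{\nu_j}\,\Pl_j$, $j\ge0$, form an orthonormal basis. By Legendre's equation, the functions $f_j=-\sigma_jy\,e_j'$, $j\ge1$, are orthonormal, and
\begin{equation}\label{eq:svd}
 \ip{\zeta_x}{e_0}=0,\qquad \ip{\zeta_x}{e_j}=\sigma_j\,y\,f_j(x)\quad(j\ge1).
\end{equation}
Thus $\B_1^*e_j=\sigma_jf_j$, and the singular values of $\B_1$ are $s_j(\B_1)=\sigma_j$.

For a positive trace-class operator $\T$, put
\[
 \G(\T)=4\Pi+\T(I+\T/4)^{-1}=4\Pi+4I-4(I+\T/4)^{-1}.
\]
The second form shows that $\G$ is operator monotone and continuous in trace norm.

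\begin{definition}[The functional]
A function $v\in L^2(-1,1)$ is \emph{admissible} if $s_j(\B_v)\le\sigma_j$ for all $j\ge1$. With $\phi$ acting by multiplication, put
\[
 \Phi(v)=\frac4{\pi^2}\tr\bigl(\phi\,\G(\B_v\B_v^*)\bigr)-\frac1\pi\int_{-1}^1\phi^2\,v\,\frac{\dd x}y .
\]
\end{definition}

The operator $\G(\B_1\B_1^*)$ maps $e_j$ to $e_j/\nu_j^2$, so its kernel is $g$. The kernel $\sqrt{\phi(x)}\,g(x,x')\sqrt{\phi(x')}$ is continuous on the closed square. By Mercer's theorem the trace equals $\int\phi\,g(x,x)\dd x$, and therefore
\[
 \Phi(1)=2\cs-\cs=\cs .
\]

\begin{proposition}[Transfer]\label{prop:transfer}
For each $N$, let $J_N$ be a real symmetric tridiagonal $N\times N$ matrix with nonnegative off-diagonal entries and $\|J_N\|<1$. Suppose that its eigenvalues $\xi_0\ge\xi_1\ge\cdots$ satisfy $2h^{-2}(1-\xi_j)\to\nu_j^2$ for every fixed $j$. Then some admissible $v$ satisfies
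\[
 \liminf_{N\to\infty}N^{-3}\E_N(J_N)\ge\Phi(v).
\]
\end{proposition}

On $\Y$ we have $\xi_j=\cos\nu_jh$, so the hypothesis holds. In the proof, $v/y$ is the limiting density of sites, and the two terms of $\Phi$ come from the inequality $(d_i/N)^2\ge2\phi\,d_i/N-\phi^2$.

\section{A lower bound by convexity}

\subsection{The tangent inequality}\label{sec:tangent}

Define the \emph{slope}
\[
 \Omega(x)=4y^2\int_{-1}^1\phi(x')\bigl(\partial_xg(x,x')\bigr)^2\dd x'-\phi(x)\,g(x,x).
\]

\begin{proposition}[Tangent inequality]\label{prop:tangent}
Every admissible $v$ satisfies
\[
 \Phi(v)\ge\cs+\frac2{\pi^2}\int_{-1}^1\Omega\,(v-1)\dd x .
\]
\end{proposition}

\begin{proof}
Put $w=v-1$, $\T=\B_v\B_v^*$, $\T_1=\B_1\B_1^*$, $\mathcal S=(I+\T/4)^{-1}$ and $\mathcal S_1=(I+\T_1/4)^{-1}$. By \eqref{eq:product},
\[
 \mathcal X:=\T-\T_1=\B_w\B_{v+1}^*=2\B_w\B_1^*+\B_w\B_w^* .
\]
Admissibility gives $\|\B_{v+1}\|^2\le4\sigma_1^2=2$, so $\mathcal X\mathcal S\mathcal X\preceq\mathcal X\mathcal X^*\preceq2\B_w\B_w^*$. Two applications of the resolvent identity now give
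\[
 \G(\T)-\G(\T_1)=\mathcal S_1\bigl(\mathcal X-\tfrac14\mathcal X\mathcal S\mathcal X\bigr)\mathcal S_1
 \succeq2\,\mathcal S_1\B_w\B_1^*\mathcal S_1
 =2\int_{-1}^1w\ (\mathcal S_1\zeta_x)\otimes(\mathcal S_1\zeta_x)\frac{\dd x}{y^2}.
\]
We have $\mathcal S_1\zeta_x=-y^2\partial_xg(x,\cdot)$, because both sides have inner product $-y^2e_j'(x)/\nu_j^2$ with $e_j$. Take the trace against $\phi\ge0$, and use $\phi^2/y=\frac2\pi\phi\,g(x,x)$ in the second term of $\Phi$.
\end{proof}

\subsection{The multipliers}\label{sec:multipliers}

The slope is a nonlocal expression, but its coefficients can be read off from the square of the profile.

\begin{proposition}[Expansion of the slope]\label{prop:expansion}
There are real numbers $m_j$, given by \eqref{eq:mj}, such that $\sum_j\nu_j|m_j|<\infty$ and
\begin{align}
 \phi^2&=-y\sum_{j\ge0}(2j+1)\,m_j\,\Pl_j^2,\label{eq:phi2}\\
 \Omega&=-3\pi\sum_{j\ge1}\frac{m_j}{\nu_j}\,y^2\Pl_j'^{\,2}
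 =-3\pi\sum_{j\ge1}\omega_j\,\sigma_jf_j^2,\qquad
 \omega_j:=\frac{m_j}{\nu_j^2\sigma_j^3}.\label{eq:Omega}
\end{align}
The series converge uniformly.
\end{proposition}

\begin{proposition}[Monotonicity]\label{prop:monotone}
We have $\omega_1\ge\omega_2\ge\cdots\ge0$.
\end{proposition}

The index $j=0$ is absent from \eqref{eq:Omega}, because the coordinate has absorbed the ground state. This is essential: \eqref{eq:phi2} at $x=0$ shows that $m_0$ is negative, unlike all the other $m_j$.

\subsection{The minimum of the functional}\label{sec:fan}

\begin{theorem}[The sine configuration minimizes $\Phi$]\label{thm:variational}
Every admissible $v$ satisfies $\Phi(v)\ge\cs$.
\end{theorem}

\begin{proof}
Ky Fan's inequality \cite{Fan} states that $\sum_{j=1}^n\ip{\B f_j}{e_j}\le\sum_{j=1}^ns_j(\B)$ for a compact operator $\B$ and any two orthonormal systems. By \eqref{eq:svd}, $\ip{\B_vf_j}{e_j}=\sigma_j\int vf_j^2$. Hence
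\[
 \sum_{j=1}^n\sigma_j\int_{-1}^1(v-1)f_j^2\dd x\le0\qquad(n\ge1).
\]
By Proposition~\ref{prop:monotone} and summation by parts, these sums remain nonpositive when the $j$-th term is multiplied by $\omega_j$. Letting $n\to\infty$ in \eqref{eq:Omega} gives $\int\Omega\,(v-1)\ge0$. Now apply Proposition~\ref{prop:tangent}.
\end{proof}

\section{The constant and the main theorems}

\begin{proposition}[The sine energy]\label{prop:value}
We have $1.1426921796<\cs<1.14269218$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:energy} and~\ref{thm:main}]
Choose $J_N\in\Y$ with energy within $1$ of the infimum. Proposition~\ref{prop:transfer} and Theorem~\ref{thm:variational} give $\liminf N^{-3}\E_N(J_N)\ge\cs$. Propositions~\ref{prop:sine} and~\ref{prop:value} supply the rest of Theorem~\ref{thm:energy}. That theorem does not involve $\mu$ or $L$. So Propositions~\ref{prop:gain} and~\ref{prop:sine} turn it into the two uniform bounds of Theorem~\ref{thm:main}, and their quotient gives the limit.
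\end{proof}

\section{Discussion}

The lower bound uses only $\|J_N\|<1$ and the limit of each eigenvalue near $1$. It therefore applies to the zeros of $P_N^{(-1/2,\beta)}$ for every $\beta>-1$, which have the same edge asymptotics. For these, \cite[Theorem~2.1]{Res} gives the matching upper bound.

It is shown in \cite{II} that no $C^1$ function of finitely many ground, trace and determinant observations gives a locally sharp bound. Our argument is consistent with this, since it uses one inequality for every $n\ge1$. The results are asymptotic, and we do not decide whether $J_N^\star$ minimizes $\E_N$ for each finite $N$.

\appendix

\section{Recurrences, Green matrices and transfer}\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Given $\mathcal R\in\mathfrak E_N(\mu,L)$, put $a_j=\Delta\gamma_j/2$, and define a symmetric tridiagonal $J$ by
\[
 J_{j+1,j+1}=z_0-\frac{1+\beta_j}{a_j},\qquad J_{j,j+1}=\sqrt{\frac{\beta_j}{a_ja_{j-1}}} .
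\]
With $Z_j=z(H_j)$, the matrices $\mathbf P_j=\mathbf p_j/(a_0\cdots a_{j-1})$ satisfy
\begin{equation}\label{eq:continuant}
 \mathbf P_{j+1}=(Z_j-J_{j+1,j+1}I)\mathbf P_j-J_{j,j+1}^2\mathbf P_{j-1}.
\end{equation}
This is the recurrence of the leading minors, so $p_j(\lambda)=a_0\cdots a_{j-1}P_j(z(\lambda))$. Since $P_N$ is monic, $J\in\Y$ and $a_0\cdots a_{N-1}=\epsN/P_N(1)$.

Conversely, if $J\in\Y$, then $\|J\|<1<z_0$, so all $P_j(z_0)$ are positive. The polynomials $P_j(z(\lambda))/P_j(z_0)$ equal $1$ at $\lambda=0$. They are therefore the residuals of the recurrence with
\[
 \gamma_j=\frac{2P_j(z_0)}{\Delta P_{j+1}(z_0)},\qquad
 \beta_j=\frac{J_{j,j+1}^2P_{j-1}(z_0)}{P_{j+1}(z_0)}\quad(\beta_0=0).
\]

Differentiating \eqref{eq:continuant} inserts the term $-2\Delta^{-1}B_jP_j(Z)$ at step $j$, where $Z=z(H)$. The later steps multiply it on the left by $\widehat P_j(Z)$. Hence
\[
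 \mathbf p_N'[B]=-\frac{2\epsN}{\Delta P_N(1)}\sum_{j=0}^{N-1}\widehat P_j(Z)B_jP_j(Z).
\]
By Cramer's rule, $\widehat P_j(1)P_j(1)/P_N(1)=d_{j+1}$. The lower bound follows in dimension one, with $H=\mu$ and $B_j$ proportional to $d_{j+1}$. For the case of equality, diagonalize $Z$, whose eigenvalues lie in $[-1,1]$, and apply the Cauchy--Schwarz inequality in $j$ to each entry.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Replace the zero off-diagonal entries by positive ones, so small that $\|J_N\|<1$ persists, the eigenvalues move by at most $N^{-3}$, and $\E_N$ moves by at most $1$. Pass to a subsequence along which $N^{-3}\E_N(J_N)$ tends to its lower limit. Write $J=J_N$.

\emph{The coordinate.} Let $\psi$ be the positive eigenvector for $\xi_0$ with $\sum\psi_i^2=2$. Cut $(-1,1)$ into consecutive cells $I_i=(x_{i-1},x_i)$ of length $\psi_i^2$. Identify the step function $f$ with values $f_i$ on $I_i$ with the vector $(\psi_if_i)$. This identification is isometric and sends $1$ to $\psi$. The equation $J\psi=\xi_0\psi$ gives
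\[
 \frac2{h^2}\ip{(\xi_0-J)f}f=\sum_{i<N}\frac{(f_i-f_{i+1})^2}{\rho_i},
 \qquad \rho_i:=\frac{h^2}{2J_{i,i+1}\psi_i\psi_{i+1}} .
\]
By polarization, $\frac2{h^2}\ip{(\xi_0-J)f}{\zeta_{x_i}}=(f_i-f_{i+1})/\rho_i$. If $f$ has mean zero, then $f=\sum_i(f_i-f_{i+1})\zeta_{x_i}$. So on such step functions, $2h^{-2}(\xi_0-J)$ has the inverse
\[
 \T_N=\int\zeta_x\otimes\zeta_x\dd\varrho_N(x),\qquad \varrho_N:=\sum_{i<N}\rho_i\delta_{x_i},
\]
and $\T_N$ vanishes on their orthogonal complement. The $j$-th eigenvalue of $\T_N$ tends to $1/(\nu_j^2-\nu_0^2)=\sigma_j^2$. Extend $(I-J)^{-1}$ by zero to $L^2$, and put $\kappa_N=2h^{-2}(1-\xi_0)$, which tends to $\frac14$. Then
\[
 \tfrac12h^2(I-J)^{-1}=\kappa_N^{-1}\Pi+\T_N(I+\kappa_N\T_N)^{-1}\succeq(1-o(1))\,\G(\T_N).
\]

Let $\Theta_N$ be the measure that spreads mass $h$ uniformly over each cell. Multiplication by $\phi$ compresses to the diagonal matrix with entries $h^{-1}\int_{I_i}\phi\dd\Theta_N$. Integrate $(d_i/N)^2\ge2\phi\,d_i/N-\phi^2$ over $I_i$ against $\Theta_N/\pi$ and sum over $i$. The result is
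\begin{equation}\label{eq:discrete}
 \frac{\E_N(J)}{N^3}\ge(1-o(1))\,\frac4{\pi^2}\tr\bigl(\phi\,\G(\T_N)\bigr)-\frac1\pi\int\phi^2\dd\Theta_N .
\end{equation}

\emph{Counting sites.} Let the open interval $U$ contain exactly $n\ge1$ cells, say $I_a,\dots,I_b$. Evaluate the quadratic form of $J$ at the restriction of $\psi$ to $a,\dots,b$, and at the same vector with alternating signs, and subtract. Since $\|J\|<1$,
\[
 \sum_{a\le i<b}\frac{h^2}{\rho_i}=\sum_{a\le i<b}2J_{i,i+1}\psi_i\psi_{i+1}\le\sum_{a\le i\le b}\psi_i^2\le|U| .
\]
The Cauchy--Schwarz inequality gives $(n-1)^2h^2\le|U|\,\varrho_N(U)$. As $U$ meets at most $n+2$ cells,
\begin{equation}\label{eq:count}
 \Theta_N(U)\le\sqrt{|U|\,\varrho_N(U)}+3h .
\end{equation}
This also holds if $U$ contains no cell.

\emph{The limit.} The measures $\Theta_N$ have mass $\pi$, and $\int y^4\dd\varrho_N=4\ip{\T_N\Pl_1}{\Pl_1}$ is bounded. Along a further subsequence, $\Theta_N\to\Theta$ weakly on $[-1,1]$ and $\varrho_N\to\varrho$ vaguely on $(-1,1)$. Apply \eqref{eq:count} to relatively compact subintervals and exhaust $U$ from inside. This gives $\Theta(U)^2\le|U|\varrho(U)$ for all open intervals $U\subset(-1,1)$, and then for all open sets by Cauchy--Schwarz. Hence $\Theta$ is absolutely continuous on $(-1,1)$. Write its density as $v/y$. Lebesgue differentiation gives $(v/y)^2\dd x\le\dd\varrho$. Since $\phi(\pm1)=0$, we also have $\int\phi^2\dd\Theta_N\to\int\phi^2v\dd x/y$.

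Let $\chi\in C_c(-1,1)$ with $0\le\chi\le1$. The map $x\mapsto\zeta_x\otimes\zeta_x$ is continuous in trace norm. Therefore, with convergence in that norm,
\[
 \T_N\succeq\int\chi^2\,\zeta_x\otimes\zeta_x\dd\varrho_N\ \longrightarrow\
 \int\chi^2\,\zeta_x\otimes\zeta_x\dd\varrho\succeq\B_{\chi v}\B_{\chi v}^* .
\]
It follows that $s_j(\B_{\chi v})\le\sigma_j$ for all $j$, and that
\[
 \liminf\tr\bigl(\phi\,\G(\T_N)\bigr)\ge\tr\bigl(\phi\,\G(\B_{\chi v}\B_{\chi v}^*)\bigr).
\]
In particular $\frac12\|\chi v\|_2^2\le\sum\sigma_j^2=1$, so $v\in L^2$. As $\chi\uparrow1$, $\B_{\chi v}$ tends to $\B_v$ in Hilbert--Schmidt norm. Thus $v$ is admissible, and \eqref{eq:discrete} gives the claim.
\end{proof}

\section{The sine reference}\label{app:sine}

\begin{proof}[Proof of Proposition~\ref{prop:sine}]
\emph{The minors.} For the moment let $0<h<\pi/N$, and put $r_k=\prod_{i=1}^k\frac{\sin(i-\frac12)h}{\sin ih}$. The monic Rogers (continuous $q$-ultraspherical) polynomials with $q=e^{2ih}$ and parameter $e^{ih}$ are
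\begin{equation}\label{eq:rogers}
 P_s(\cos\theta)=2^{-s}\sum_{k=0}^s\frac{r_kr_{s-k}}{r_s}\cos(s-2k)\theta\qquad(0\le s\le N).
\end{equation}
They satisfy
\[
 P_{s+1}(z)=zP_s(z)-\frac{\sin^2sh}{4\sin(s-\frac12)h\,\sin(s+\frac12)h}\,P_{s-1}(z);
\]
see \cite[\S14.10.1]{KLS}, where these are rational identities in the parameters.

Now let $h\uparrow\pi/N$. Then $r_N\to\infty$, while $r_0,\dots,r_{N-1}$ have finite positive limits. So \eqref{eq:rogers} gives the leading minors of $J_N^\star$ for $s<N$. For $s=N$ only the terms $k=0,N$ survive, and $P_N=2^{1-N}T_N$. All coefficients in \eqref{eq:rogers} are nonnegative, so $|P_s|\le P_s(1)$ on $[-1,1]$. The matrix is invariant under reversal of the indices, so $\widehat P_s=P_{N-1-s}$. This proves the first two claims. Cramer's rule also gives
\[
 d_i=\Sigma_{i-1}\Sigma_{N-i},\qquad \Sigma_s:=\sum_{k=0}^s\frac{r_kr_{s-k}}{r_s}.
\]

\emph{The limit.} For $k<N$,
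\[
 r_k^2=\frac{\sin(h/2)}{\sin(k+\frac12)h}\prod_{i=1}^k\Bigl(1-\frac{\sin^2(h/2)}{\sin^2ih}\Bigr),
 \qquad \frac{\sin(h/2)}{\sin ih}\le\frac\pi{4\min\{i,N-i\}} .
\]
The product lies between two positive constants. If $kh$ tends to a point $\alpha\in(0,\pi)$, the product tends to $\prod_{i\ge1}(1-\frac1{4i^2})=\frac2\pi$. Thus $Nr_k^2\to1/\sin\alpha$, locally uniformly in $\alpha$. Moreover, $r_k^{-2}$ is comparable to $n_k=\min\{k+1,N-k\}$, uniformly in $k$ and $N$.

Since $n_s\le n_k+n_{s-k}$, the $k$-th term of $\Sigma_s$ is at most $C(n_k^{-1/2}+n_{s-k}^{-1/2})$. Hence $\Sigma_s\le C\sqrt N$, and the first and last $\delta N$ terms contribute $O(\sqrt{\delta N})$. The other terms form a Riemann sum. So if $sh\to\theta\in(0,\pi)$, then
\[
 \frac{\Sigma_s}{\sqrt N}\longrightarrow\frac{\sqrt{\sin\theta}}\pi\int_0^\theta\frac{\dd\alpha}{\sqrt{\sin\alpha\,\sin(\theta-\alpha)}}
 =\sqrt{\sin\theta}\;u_+(\cos\theta),
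\]
by the substitution $\sin(\alpha-\frac\theta2)=\sin\frac\theta2\,\sin\alpha'$. Therefore $d_i/N$ is bounded and tends to $\phi(\cos\theta)$ when $ih\to\theta$. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
We use a theta integral, as in \cite{II}. Put $\varpi=u_-/u_+$ and $q=e^{-\pi\varpi}$. The Wronskian gives $\dd x/(\pi y)=\frac12\phi\dd\varpi/\varpi$, so $\cs=\int_1^\infty\phi^3\dd\varpi/\varpi$ by symmetry. Jacobi's formulas \cite[\S\S20.5, 20.9]{DLMF} give
\[
 u_+=\vartheta_3^2,\qquad y=\frac{2\vartheta_2^2\vartheta_4^2}{\vartheta_3^4},\qquad
 \vartheta_2\vartheta_4=2q^{1/4}\Psi(-q)^2,\qquad \Psi(q):=\sum_{n\ge0}q^{n(n+1)/2}.
\]
Hence $\phi=8\varpi q^{1/2}\Psi(-q)^4$. Write $\Psi(q)^{12}=\sum t_nq^n$ and $k_n=\pi(n+\frac32)$. Termwise integration gives
\[
 \cs=\sum_{n\ge0}(-1)^nc_n,\qquad c_n=512\,t_ne^{-k_n}\bigl(k_n^{-1}+2k_n^{-2}+2k_n^{-3}\bigr).
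\]
Rounded to eleven decimals, the first terms are
\[
\begin{array}{rrr@{\qquad}rrr}
\toprule
n&t_n&c_n&n&t_n&c_n\\\midrule
0&1&1.47817830746&6&2982&0.00000412635\\
1&12&0.39086145167&7&5544&0.00000028962\\
2&66&0.06178637512&8&9669&0.00000001938\\
3&232&0.00701386894&9&16016&0.00000000125\\
4&627&0.00065331287&10&25158&0.00000000008\\
5&1452&0.00005434997&&&\\
\bottomrule
\end{array}
\]
Their alternating sum is $1.14269217981$, with rounding error at most $5.5\cdot10^{-11}$. For the tail,
\[
 \sum_{n\ge11}t_ne^{-\pi n}\le(2e^{-\pi})^{11}\Psi(\tfrac12)^{12}<2.02\cdot10^{-12}\cdot384 .
\]
Also $512e^{-3\pi/2}<4.6$, and the bracket in $c_n$ is below $0.027$ for $n\ge11$. So the tail is less than $10^{-10}$.
\end{proof}

\section{The expansion of the slope}\label{app:slope}

We continue $\phi$ to complex $y$ and obtain \eqref{eq:phi2} from Poisson's formula. A linear differential system then converts \eqref{eq:phi2} into \eqref{eq:Omega}.

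\subsection{The profile as a function of $y$}

The profile is even and analytic in $x$, so it is an analytic function $\phi(y)$ near $(0,1]$. Let $\D$, or a dot, denote $y\,\partial_y$. The functions $\sqrt y\,u_\pm$ solve $f_{\theta\theta}=-f/(4y^2)$, and their Wronskian has modulus $2/\pi$. Their product therefore satisfies $2\phi\phi_{\theta\theta}-\phi_\theta^2=-\phi^2/y^2-4/\pi^2$, that is,
\begin{equation}\label{eq:quadratic}
 (1-y^2)(2\phi\ddot\phi-\dot\phi^2)=\dot\phi^2-(\phi-\dot\phi)^2-\frac{4y^2}{\pi^2}.
\end{equation}
Applying $\D-2$ gives
\begin{equation}\label{eq:third}
 (\D-1)^3\phi=y^2\D^3\phi .
\end{equation}
This equation has regular singular points $0,\pm1,\infty$, with exponents $1,1,1$ at $0$ and $0,0,0$ at $\infty$. Since $\phi$ is regular at $1$, it is holomorphic off $(-\infty,0]$. In the closed right half-plane, each $\D^k\phi$ is $O(\log^2|y|)$ at infinity.

At $0$ we have $\phi=\frac2\pi y(\log(8/y)+o(1))$. Frobenius' method gives, for $|y|<1$,
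\begin{equation}\label{eq:series}
 \phi(y)=\frac2\pi\sum_{n\ge0}\tau_ny^{2n+1}(\delta_n-\log y),\qquad
 \tau_n=4^{-3n}\binom{2n}n^3,\qquad \delta_n=3\,\bb(2n+1),
\end{equation}
where
\[
 \bb(s)=\frac1s-\frac1{s+1}+\frac1{s+2}-\cdots=\frac1s\int_0^1\frac{\dd t}{1+t^{1/s}} .
\]
The series \eqref{eq:series} converges absolutely and uniformly on $[0,1]$. The function $s\bb(s)$ decreases and lies in $(\frac12,1)$, and $|\bb'(s)|\le s^{-2}$. The values at integers follow from $\bb(1)=\log2$, $\bb'(1)=-\pi^2/12$ and $\bb(s)+\bb(s+1)=1/s$.

For $a>0$ write
\[
 \phi(ia)=S(a)+iV(a),\qquad R(a)=\operatorname{Re}\phi(ia)^2=S^2-V^2 .
\]
On functions of $a$, $\D$ means $a\,\partial_a$.

\subsection{Expansions in squares of Legendre polynomials}

Let $Q_j(X)$ be the Legendre function of the second kind off $[-1,1]$, and let $Q_j(x\mp i0)=\Ql_j(x)\pm\frac{i\pi}2\Pl_j(x)$. We evaluate $Q_j$ at $X=\sqrt{1+a^2}$, and $\Pl_j,\Ql_j$ at $x=\sqrt{1-y^2}$. In both cases $\D$ has the form $x^{-1}(x^2-1)\partial_x$. Each of the three families satisfies \cite[\S14.10]{DLMF}
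\[
 (x^2-1)U_j'=(j+1)(U_{j+1}-xU_j),\qquad (x^2-1)U_{j+1}'=(j+1)(xU_{j+1}-U_j).
\]
Hence both $k_j=\Pl_j\Ql_j$ and $k_j=Q_j^2$ obey
\begin{equation}\label{eq:contiguous}
 \D(k_j+k_{j+1})=(2j+2)(k_{j+1}-k_j).
\end{equation}
The function $\Pl_j\Ql_j$ is odd in $x$. So $y\Pl_j\Ql_j$ is absolutely continuous on $0\le y\le1$ and vanishes at both ends. Define bounded linear functionals on $C[0,1]$ by
\[
 C_j[F]=-2\int_0^1F\dd(y\Pl_j\Ql_j).
\]
For absolutely continuous $F$ this equals $2\int_0^1\Pl_j\Ql_j\,\dot F\dd y$.

\begin{lemma}[Coefficients]\label{lem:coefficients}
Put $W(p)=\int_0^{\pi/2}\sin^p\alpha\dd\alpha$, so that $W'(p)/W(p)=-\bb(p+1)$. Then
\begin{align}
 C_j[y^p]&=\frac{2pW(p)}{p+1}\prod_{k=1}^j\frac{2k-1-p}{2k+1+p}&&(p>0),\label{eq:powers}\\
 C_j[y^p]&=\frac{2p}\pi\cos\frac{\pi p}2\int_0^\infty a^pQ_j^2\dd a&&(0<p<2j+1).\label{eq:mellin}
\end{align}
The expansion \eqref{eq:phi2} holds, with $\sum\nu_j|m_j|<\infty$, for
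\begin{equation}\label{eq:mj}
 m_j:=-C_j[\phi^2]=-\frac2\pi\int_0^\infty Q_j^2\,\dot R\dd a .
\end{equation}
\end{lemma}

\begin{proof}
Since $\partial_y\Ql_0=-1/(xy)$, integration by parts gives \eqref{eq:powers} for $j=0$. Integrating \eqref{eq:contiguous} against $y^p$ gives $(2j+1-p)C_j[y^p]=(2j+3+p)C_{j+1}[y^p]$, and hence the general case.

Cauchy's formula for $Q_j^2$ and the identity $a^2+y^2=X^2-x^2$ give
\[
 C_j\Bigl[\arctan\frac ya\Bigr]=2a\int_0^1\frac{x\,\Pl_j\Ql_j}{X^2-x^2}\dd x
 =a\int_{-1}^1\frac{\Pl_j\Ql_j}{X-x}\dd x=aQ_j^2 .
\]
Let $F$ be $\phi^2$, or $y^p$ with $0<p<1$. Poisson's formula in the right half-plane, integrated by parts, reads
\begin{equation}\label{eq:poisson}
 F(y)=\frac2\pi\int_0^\infty\arctan\frac ya\,\dd\operatorname{Re}F(ia).
\end{equation}
Applying $C_j$ proves the second formula in \eqref{eq:mj}. It also proves \eqref{eq:mellin} for $p<1$, and the rest of the range follows by analytic continuation.

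Finally, take Heine's expansion $(X-t)^{-1}=\sum(2j+1)Q_j(X)\Pl_j(t)$ \cite[\S14.28]{DLMF} at $t=xx'+y\sqrt{1-x'^2}\cos\alpha$, and average over $\alpha$. The average of $\Pl_j(t)$ is $\Pl_j(x)\Pl_j(x')$, so
\[
 \sum_j(2j+1)Q_j(X)\Pl_j(x)\Pl_j(x')=\bigl((x'-Xx)^2+a^2y^2\bigr)^{-1/2}.
\]
Parseval's identity in $x'$ gives
\[
 \sum_j(2j+1)Q_j(X)^2\,\Pl_j(x)^2=\frac12\int_{-1}^1\frac{\dd x'}{(x'-Xx)^2+a^2y^2}=\frac1{ay}\arctan\frac ya .
\]
At $x=1$ the sum equals $a^{-2}$. Therefore
\[
 \sum_j(2j+1)|m_j|\le\frac2\pi\int_0^\infty a^{-2}|\dot R|\dd a<\infty,
\]
because $\dot R$ is $O(a^2\log^2a)$ at $0$ and $O(\log^4a)$ at infinity. We may thus insert the series for the arctangent into \eqref{eq:poisson}, and \eqref{eq:phi2} follows.
\end{proof}

\subsection{The differential system}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
It remains to prove \eqref{eq:Omega}. Primes denote derivatives in $x$. Put
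\[
 [u]=(u^2,\ y^2uu',\ y^4u'^2),\qquad
 \mathcal L(\alpha,\beta,\gamma)=\Bigl(\alpha'-\frac{2\beta}{y^2},\ \ \beta'-\frac\gamma{y^2}-\frac\alpha4,\ \ \gamma'-\frac\beta2\Bigr).
\]
If $(y^2u')'=(\frac14-\nu^2)u$, then $\mathcal L[u]=-\nu^2(0,\,u^2,\,y^2(u^2)')$.

Let $g_0(x)=g(x,x)$ and $F=\phi g_0=\frac2\pi yg_0^2$. By \eqref{eq:phi2}, $F=-\pi\sum\nu_jm_j\Pl_j^2$. Consider
\[
 Y_1=-\pi\sum_{j\ge0}\frac{m_j}{\nu_j}[\Pl_j],\qquad
 Y_2=\frac{\pi^2}4\Bigl([u_+]\int_{-1}^x\phi u_-^2+[u_-]\int_x^1\phi u_+^2\Bigr),\qquad
 Y_3=(0,0,y^2F).
\]
The series converges uniformly, because $|\Pl_j|\le1$ and $y|\Pl_j'|\le j$ by Bernstein's inequality. The same bounds give the uniform convergence claimed in the proposition. Differentiating in the sense of distributions, and using the Wronskian of $u_\pm$ for $Y_2$, we find
\[
 \mathcal LY_1=-(0,F,y^2F'),\qquad
 \mathcal LY_2=-(0,F,y^2\phi g_0'),\qquad
 \mathcal LY_3=(0,-F,(y^2F)').
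\]
Since $F'=Fy'/y+2\phi g_0'$, the vector $Y=4Y_2-3Y_1-Y_3$ satisfies $\mathcal LY=0$.

The solutions of this system are spanned by $[u_+]$, $[u_-]$ and $[u_++u_-]$. So the first component of $Y$ is a combination of $u_+^2$, $u_+u_-$ and $u_-^2$. That component is bounded. As $u_\mp$ diverges logarithmically at $\pm1$, it must vanish, and then $Y=0$. The third component of $4Y_2-Y_3$ is $y^2\Omega$. Comparing it with the third component of $3Y_1$ gives \eqref{eq:Omega}.
\end{proof}

\section{Monotonicity of the multipliers}\label{app:monotone}

We compare consecutive multipliers through
\[
 E_j(p)=(2j+1-p)\,m_j-(2j+3+p)\,m_{j+1}.
\]
For $j\ge2$ we use a pointwise bound on the imaginary axis. For $j=1$ we use the series \eqref{eq:series}.

\subsection{The indices $j\ge2$}

\begin{lemma}[A majorant]\label{lem:majorant}
For all $a>0$, $\ \D(\D-\frac18)R\le a^2\bigl(\frac{15}4+\frac{40}{\pi^2}\log a\bigr)$.
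\end{lemma}

\begin{proof}
Write $a=\sinh\eta$ and $k=\tanh\frac\eta2$. The transformations \cite[\S19.7(i)]{DLMF}
\[
 \K(-\sinh^2\tfrac\eta2)=\frac{\K(k^2)}{\cosh\frac\eta2},\qquad
 \K(\cosh^2\tfrac\eta2-i0)=\frac{\K(1-k^2)-i\K(k^2)}{\cosh\frac\eta2}
\]
give
\[
 S=\frac8{\pi^2}k\,\K(k^2)^2=\frac4{\pi^2}a\,\K(-\sinh^2\tfrac\eta2)^2,\qquad
 V=\frac8{\pi^2}k\,\K(k^2)\K(1-k^2).
\]
Thus $S$ increases and $S/a$ decreases from $1$, so $0\le\dot S\le S\le a$. Also $V=\frac2\pi\log8a+o(1)$ at infinity. By \eqref{eq:third}, both $V(a)$ and $aV(1/a)$ solve $(\D-1)^3V+a^2\D^3V=0$. Both equal $\frac2\pi a(\log(8/a)+o(1))$ at $0$. Hence
\begin{equation}\label{eq:symmetry}
 V(a)=aV(1/a).
\end{equation}

Define $t_1,t_2$ by $\dot V=\frac2\pi at_1$ and $V-\dot V=\frac2\pi at_2$. We have $\D^2(\phi^2)=3\dot\phi^2+(2\phi\ddot\phi-\dot\phi^2)$. Insert \eqref{eq:quadratic}, put $y=ia$ and take real parts:
\begin{gather*}
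 \D(\D-\tfrac18)R=\Bigl[3\dot S^2-\tfrac14S\dot S+\frac{\dot S^2-(S-\dot S)^2}{1+a^2}\Bigr]-\frac{4a^2}{\pi^2}Z,\\
 Z:=\tfrac{11}4t_1^2-\tfrac14t_1t_2+\frac{t_1^2-t_2^2-1}{1+a^2}.
\end{gather*}
The bracket is at most $\frac{15}4\dot S^2\le\frac{15}4a^2$. It remains to prove $Z\ge10\ell$, where $\ell=\log(1/a)$.

\emph{The case $a\le1$.} By \eqref{eq:series}, for $a<1$,
\[
 t_1+t_2=\sum_n(-1)^n\tau_na^{2n}(\ell+\delta_n),\qquad
 t_1=\sum_n(-1)^n\tau_na^{2n}\bigl[(2n+1)(\ell+\delta_n)-1\bigr].
\]
The sequences $\tau_n$, $(2n+1)\tau_n$, $\delta_n$ and $(2n+1)\delta_n-1$ are positive and decreasing. So both series alternate with decreasing terms. Here $\delta_0=\log8=2.0794\ldots$ and $\delta_1=\delta_0-\frac32$. Maximizing over $\ell\ge0$ bounds the terms with $n=1$:
\[
 \tfrac18e^{-2\ell}(\ell+\delta_1)<0.08,\qquad \tfrac18e^{-2\ell}(3\ell+3\delta_1-1)<0.115 .
\]
Consequently, for $a<1$ and by continuity at $a=1$,
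\begin{equation}\label{eq:t12}
 \ell+0.96\le t_1\le\ell+1.08,\qquad 0.92\le t_2\le1.12 .
\end{equation}
The quantity $Z$ is affine in $1/(1+a^2)\in[\frac12,1]$. So $Z-10\ell$ is at least the smaller of
\[
 3.75\,t_1^2-10.28\,t_1+7.34\qquad\text{and}\qquad 3.25\,t_1^2-10.28\,t_1+8.47 .
\]
Both quadratics have negative discriminant.

\emph{The case $a\ge1$.} By \eqref{eq:symmetry}, $t_1(a)=t_2(1/a)/a$ and $t_2(a)=t_1(1/a)/a$. So \eqref{eq:t12} gives $0.92\le at_1\le1.12$ and $0<t_2\le(\log a+1.08)/a\le1.08$. Using $1+a^2\ge2a$,
\[
 Z\ge\frac{2.32}{a^2}-\frac{0.31}a-\frac{2.17}{2a}\ge-\frac{1.4}a\Bigl(1-\frac1a\Bigr)\ge-1.4\log a\ge10\ell .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:large}
For $j\ge2$, $E_j(\frac18)\ge0$.
\end{lemma}

\begin{proof}
Put $M(p)=\int_0^\infty a^p(Q_j^2+Q_{j+1}^2)\dd a$. Use \eqref{eq:mj} and \eqref{eq:contiguous}, integrate by parts, and apply Lemma~\ref{lem:majorant}:
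\[
 E_j(\tfrac18)=-\frac2\pi\int_0^\infty(Q_j^2+Q_{j+1}^2)\,\D(\D-\tfrac18)R\dd a
 \ge-\frac2\pi\Bigl(\frac{15}4M(2)+\frac{40}{\pi^2}M'(2)\Bigr).
\]
By \eqref{eq:powers} and \eqref{eq:mellin}, near $p=2$,
\[
 M(p)=\frac{\pi W(p)}{(p+1)\cos(\pi p/2)}\cdot\frac{4j+4}{2j+3+p}\prod_{k=1}^j\frac{2k-1-p}{2k+1+p}.
\]
Therefore
\[
 -\frac{M'(2)}{M(2)}=\bb(3)+\frac13-1+\sum_{k=2}^j\frac1{2k-3}+\sum_{k=1}^{j+1}\frac1{2k+3}
 \ge\log2-\frac12+\frac13+\frac15+\frac17+\frac19>0.98 .
\]
Since $0.98\cdot40/\pi^2>\frac{15}4$, the claim follows.
\end{proof}

\subsection{The index $j=1$}

\begin{lemma}\label{lem:first}
We have $E_1(\frac14)>0$.
\end{lemma}

\begin{proof}
The number $E_1(\frac14)$ is the value at $\phi^2$ of the bounded functional $\frac{21}4C_2-\frac{11}4C_1$. By \eqref{eq:powers}, this functional maps $y^p$ to $16\pi w(p)$, where
\[
 w(p)=\frac{pW(p)}\pi\cdot\frac{(p-1)(p-\frac14)}{(p+1)(p+3)(p+5)} .
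\]
For $p>1$, $w$ is positive, with logarithmic derivative
\[
 \lambda(p)=\bb(p)+\frac1{p-1}+\frac1{p-\frac14}-\frac1{p+1}-\frac1{p+3}-\frac1{p+5}.
\]
Square the series \eqref{eq:series}, and note that multiplying $y^p$ by $\log y$ amounts to applying $\partial_p$. This gives
\[
 \frac\pi{64}E_1(\tfrac14)=\sum_{n,n'\ge0}\tau_n\tau_{n'}\,w(p)\bigl[(\delta_n-\lambda(p))(\delta_{n'}-\lambda(p))+\lambda'(p)\bigr],
 \qquad p=2n+2n'+2 .
\]

\emph{Every term with $p\ge8$ is positive.} For such $p$,
\[
 \bb(p)+\frac1{p-\frac14}\le\frac2{p-\frac14}\le\frac3{p+3}\le\frac1{p+1}+\frac1{p+3}+\frac1{p+5},
\]
so $\lambda\le\frac1{p-1}\le\frac8{7p}$. Also
\[
 -\lambda'\le\frac1{p^2}+\frac1{(p-1)^2}+\frac1{(p-\frac14)^2}<\frac{3.4}{p^2}.
\]
Put $s=2n+1$ and $s'=2n'+1$. Then $s+s'=p$, $\delta_n\ge\frac3{2s}$ and $\delta_{n'}\ge\frac3{2s'}$. Hence
\[
 (\delta_n-\lambda)(\delta_{n'}-\lambda)\ge\Bigl(\frac3{2s}-\frac8{7p}\Bigr)\Bigl(\frac3{2s'}-\frac8{7p}\Bigr)
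 =\frac{15}{28ss'}+\frac{64}{49p^2}\ge\frac{169}{49p^2}>\frac{3.4}{p^2}.
\]

\emph{The first terms.} The table lists all terms with $p\le6$ and one pair with $p=8$. The last column is the joint contribution of $(n,n')$ and $(n',n)$, counted once if $n=n'$. Decimals are rounded to the places shown.
\[
\begin{array}{cccccrr}
\toprule
(n,n')&\tau_n\tau_{n'}&\delta_{n'}&w(p)&\lambda(p)&\lambda'(p)&10^3\times\text{contribution}\\\midrule
(0,0)&1&2.0794&1/120&1.2021&-1.3325&-4.69\\
(0,1)&1/8&0.5794&3/112&0.2862&-0.1481&2.53\\
(0,2)&27/512&0.3294&575/14784&0.1192&-0.0454&1.50\\
(1,1)&1/64&0.5794&575/14784&0.1192&-0.0454&0.10\\
(0,3)&125/4096&0.2294&7595/164736&0.0593&-0.0193&0.91\\
\bottomrule
\end{array}
\]
The last column adds up to $0.35$, with rounding error at most $0.025$. The whole sum is therefore positive.
\end{proof}

\subsection{The weights}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
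Put $p_1=\frac14$, and $p_j=\frac18$ for $j\ge2$. Lemmas~\ref{lem:large} and~\ref{lem:first} say that
\begin{equation}\label{eq:ratio}
 m_{j+1}\le\frac{2j+1-p_j}{2j+3+p_j}\,m_j\qquad(j\ge1).
\end{equation}
The fraction is at least $j/(j+2)$. If some $m_j$ with $j\ge1$ were negative, all later ones would be negative too, and $k(k+1)|m_k|$ would be nondecreasing for $k\ge j$. This contradicts $\sum\nu_k|m_k|<\infty$. So $m_j\ge0$ for all $j\ge1$.

By \eqref{eq:ratio}, it now suffices to show that
\[
 \frac{\nu_j^2\sigma_j^3}{\nu_{j+1}^2\sigma_{j+1}^3}
 =\Bigl(\frac{j+2}j\Bigr)^{3/2}\Bigl(\frac{2j+1}{2j+3}\Bigr)^2\le\frac{2j+3+p_j}{2j+1-p_j}.
\]
For $j=1$ this reads $27\sqrt3/25\le21/11$, which is true. For $n=j+1\ge3$, the logarithm of the left side is
\[
 3\operatorname{artanh}\frac1n-4\operatorname{artanh}\frac1{2n}
 \le\frac1n+\frac1{n(n^2-1)}\le\frac9{8n}\le2\operatorname{artanh}\frac9{16n},
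\]
and the last expression is the logarithm of the right side.
\end{proof}

\end{document}
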